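# Gaussian decay of the cluster density for leaky pulse-coupled oscillators with an initial voltage gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast synchronized clusters build up among $N$ identical leaky integrate-and-fire oscillators, coupled all-to-all by pulses of size $K/N$ per oscillator, without chain reactions. The initial voltages are independent, with a density supported on a proper subinterval of the voltage range and bounded above and below there. The omitted part may be arbitrarily small but is fixed. Existing rate equations predict that the cluster density decays exponentially. We prove that for these initial data it decays like a Gaussian, $c(t)=\exp[-(1+o(1))\gamma t^2/2T]$, where $\gamma>0$ is the leak rate and $T$ is the natural period. This law lasts until time $T_N=\sqrt{2T\log N/\gamma}$, and by time $(1+o(1))T_N$ only $o(\sqrt{\log N})$ clusters are left. For $K\ge2$, complete synchrony occurs at time $(1+o(1))T_N$.

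## I. Introduction

A population of pacemaker cells is useful only if it falls into step within a few beats, even when it is very large. Peskin [1] modeled such cells as leaky integrate-and-fire oscillators that exchange instantaneous pulses. Mirollo and Strogatz [2] proved that identical oscillators of this kind synchronize from almost every initial state. Their theorem does not say how long this takes.

Simulations of a related model suggest that the time grows very slowly with the population size [3]. Continuum models can develop an infinite firing rate in finite time [4,5], but they do not track clusters of finitely many oscillators. For linear and convex charging curves, exact results on the probability of eventual synchrony have appeared recently [6].

The transient itself was studied by O'Keeffe, Krapivsky and Strogatz [7], who treated it as an aggregation process. Gwon and Cho [8] developed a scaling theory for the stochastic version of their model. O'Keeffe [9] extended the rate equations to nonlinear charging curves and found that the number of clusters drops by the same factor in every period. That calculation assumes that the clusters are uncorrelated and uniformly spread in voltage at the start of each period. It matches simulations at first and departs from them later.

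We analyze the model of [9] with no such assumption. For any positive leak, and for initial voltages that leave some part of the range empty, we find the true decay law and the duration of the transient, including their leading constants. The number of clusters falls faster than any exponential, and the aggregation takes a time of order $\sqrt{\log N}$.

## II. The model

There are $N$ oscillators with voltages $v_i\in[0,1]$ obeying $\dot v_i=S_0-\gamma v_i$, where $S_0>\gamma>0$. Oscillators with equal voltage form a *cluster*. When a cluster of size $m$ drifts up to $1$ it *fires*, raising all other voltages by $Km/N$, where $K>0$. Oscillators raised to $1$ or beyond are *absorbed*. They emit no pulse on this occasion and are reset to $0$ together with the firing cluster. These are the rules of [9], with its tunable coupling strength.

Put
$$r=\frac{S_0}{S_0-\gamma}>1,\qquad T=\frac{\log r}{\gamma}.\tag{1}$$
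An isolated oscillator has period $T$. A coupled one therefore never waits longer than $T$ for its next reset.

The initial voltages are independent. Their common density is supported on an interval of length $1-\delta$, with $0<\delta<1$, and lies between two positive constants there. An example is the uniform law on $[0,1-\delta]$.

All parameters are fixed as $N\to\infty$. "With high probability" (w.h.p.) means with probability tending to $1$.

## III. Results

Let $c(t)$ be the number of clusters at time $t$ divided by $N$. Define
$$T_N=\sqrt{\frac{2T\log N}{\gamma}},\qquad \Phi(t)=\min\Big\{\frac{\gamma t^2}{2T},\ \log N\Big\}.\tag{2}$$

**Theorem.** *Under the assumptions of Sec. II, the following hold w.h.p. for every $\varepsilon>0$.*

*(a) If $t=t(N)$ is any sequence tending to infinity, then*
$$e^{-(1+\varepsilon)\Phi(t)}\le c(t)\le e^{-(1-\varepsilon)\Phi(t)},$$
*and all but $\varepsilon N$ oscillators lie in clusters with sizes between $e^{(1-\varepsilon)\Phi(t)}$ and $e^{(1+\varepsilon)\Phi(t)}$.*

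*(b) At time $(1+\varepsilon)T_N$, at most $\varepsilon\sqrt{\log N}$ clusters remain.*

*(c) If $K>1$, fewer than $K/(K-1)$ clusters remain at that time. If $K\ge2$, the time of complete synchronization lies between $(1-\varepsilon)T_N$ and $(1+\varepsilon)T_N$.*

Since $t$ may grow arbitrarily slowly, part (a) also covers the kinetic regime, where $N\to\infty$ before $t\to\infty$. The constants in (2) depend neither on $K$ nor on the initial density.

Heuristically, each cycle compresses the population by a factor $r$. In cycle $j$, a firing cluster then absorbs about $r^j$ times its own size. After $n$ cycles the sizes are about $r^{1+2+\dots+n}\approx r^{n^2/2}$.

The difficulty is that a large cluster can be absorbed by a small one just ahead of it, and so lose its turn to fire. This can happen repeatedly, and we have no independence with which to rule it out. We therefore use randomness only for the initial spacings and control the dynamics by deterministic inequalities.

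### A. Gaps and volleys

We first remove the leak with the usual integrating factor. Let $Y(0)=1$. Let $Y$ grow at rate $S_0e^{\gamma t}$ and jump by $Kme^{\gamma t}/N$ whenever a cluster of size $m$ fires. Put $Z=Y-e^{\gamma t}$.

Give each oscillator the *label* $\xi=1-v(0)$, and at each reset replace its label by the value of $Y$ after the pulse. Its voltage is then $(Y-\xi)e^{-\gamma t}$, so it reaches threshold when $Z$ reaches its label. The functions $Y$ and $Z$ make equal jumps. Between jumps, $Y$ moves $r$ times as fast as $Z$.

Number the oscillators by decreasing initial voltage. They are reset in cyclic order, so we can number the resets with $x+jN$ being the $(j+1)$st reset of oscillator $x$. Call this reset *site $x$ in volley $j$*. We allow $x>N$, so that site $x+N$ in volley $j$ is site $x$ in volley $j+1$. Intervals of sites are intervals of integers.

Each firing resets a *block* of consecutive sites, consisting of the firing cluster followed by the absorbed ones. The first site of a block is its *leader*. Let $L_j$ be the set of leaders in volley $j$, and let $\sigma_j(x)$ be the first element of $L_j$ greater than $x$. A block of volley $j$ is a single cluster in volley $j+1$. Hence $L_{j+1}\subset L_j$ and $\sigma_{j+1}\ge\sigma_j$.

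Let $\xi_k$ be the label held just before reset $k$. Define the *gaps* and the effective coupling by
$$g_j(x)=Nr^{-j}(\xi_{x+jN}-\xi_{x-1+jN}),\qquad \kappa_j(x)=Kr^{-j}e^{\gamma t},\tag{3}$$
where $t$ is the time of reset $x+jN$. By convention $g_j(1)=0$, and $g_j(I)=\sum_{x\in I}g_j(x)$. Note that $\kappa_j(x)\le Kr$ for $x\le N$.

In these units, a cluster of size $m$ firing at site $A$ makes $Z$ jump by $a_j(A)=\kappa_j(A)m$. This pulse *sweeps* the gaps of the later sites in its block and part of the gap of the next leader $B$. The remaining part, $d_j(B)>0$, is crossed by drift. Comparing the increments of $Y$ and $Z$ gives, for $B\ge2$,
$$g_{j+1}(B)=\begin{cases}d_j(B)+a_j(B)/r,&B\in L_j,\\ 0,&B\notin L_j.\end{cases}\tag{4}$$
Thus swept length shrinks by a factor $r$ and moves into the gap of the leader that swept it. Unswept length stays where it is.

Our first estimate limits the growth of clusters. Call a set of oscillators *$\Lambda$-sparse* if, for all $u\ge0$, every interval of length $u/N$ contains at most $\Lambda(1+u)$ of their initial voltages.

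**Lemma 1.** *Suppose a cluster of size $m$ fires and creates a $\Lambda$-sparse cluster of size $m'$, whose members have now been reset at most $k$ times each. Put $\Gamma=k(K\Lambda+\Lambda+1)$. Then*
$$m'\le\Gamma r^km,\qquad m'\le\Gamma^kr^{k(k+1)/2}.\tag{5}$$

*Proof.* Let $h=Kme^{\gamma t}$ and $\rho=\Lambda+(\Lambda+1)/K$. We show by induction on $k$ that $m'\le k\rho h$.

The label created by a firing exceeds all earlier labels by at least $h/N$. Consider the absorbed clusters that were created by earlier firings. The present pulse covers the label gap in front of each, so their values of $h$ add up to at most the present $h$. By induction they contribute at most $(k-1)\rho h$ oscillators.

Absorbed oscillators that were never reset before contribute at most $\Lambda(1+h)$, and the firing cluster contributes $m$. Since $1\le m\le h/K$, these two terms total at most $\rho h$. This completes the induction.

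The first bound follows from $t\le kT$, and iterating it gives the second. ∎

In particular, take $n$ large and $j\le n$. A block of volley $j$ that lies in an $n^3$-sparse subset of $[1,N]$ has size at most
$$M_j=n^{5(j+1)}r^{(j+1)(j+2)/2}.\tag{6}$$
Note that $M_0+\dots+M_j\le2M_j$ and $\log_rM_j=j^2/2+O((j+1)\log n)$.

Next we describe the initial spacings. The spacings of $N$ uniform points are distributed as $N+1$ independent unit exponentials $e_x$ divided by their sum [10]. Our density bounds therefore give a constant $w$ such that, w.h.p.,
$$e_x/w\le g_0(x)\le we_x\qquad(2\le x\le N).$$
We discard the exceptional event once and for all.

Call an interval $I$ a *$z$-hole* if $g_0(I)\ge w(2|I|+z)$. Put $C_1=32\log r$. Call an interval $J\subset[1,N]$ with $|J|\le r^{n^2}$ *$n$-regular* if

1. $J$ is $n^3$-sparse, and
2. for every integer $z\ge20$, each interval $I\subset J$ contains at most $e^{-z/4}|I|+C_1n^2/z$ disjoint $z$-holes.

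For large $n$, such an interval contains no $n^3$-hole. The next lemma is proved in the Appendix.

**Lemma 2.** *For large $n$, any given interval $J\subset[1,N]$ with $|J|\le r^{n^2}$ fails to be $n$-regular with probability at most $r^{-n^2}$.*

The empty part of the voltage range keeps the effective coupling from decaying. Put $n_*=T_N/T$, so that $N=r^{n_*^2/2}$, and put $\kappa=K\delta/2r$.

**Lemma 3.** *Fix $0<\varepsilon\le1/4$. W.h.p., for all $j\le(1-\varepsilon)n_*$,*
$$1,\,N+1\in L_j,\qquad \kappa_j(x)\ge\kappa\quad(x\ge1).\tag{7}$$
*In particular, sites $1,\dots,N$ of volley $j$ occur at times $jT+O(1)$.*

*Proof.* Take $n=\lfloor(1-\varepsilon)n_*\rfloor$. W.h.p. $[1,N]$ is $n$-regular, and $M_n=o(N)$. Since $\xi_{N+1}\ge1+\xi_1$, we have $g_0(N+1)\ge\delta N$.

Suppose $N+1\in L_i$ for all $i<j$. Then $1\in L_j$, and the last pulse in $[1,N]$ in each volley $i\le j$ is at most $KrM_i$. These pulses total $o(N)$, so by (4) they cannot use up the gap of $N+1$. Hence $N+1\in L_j$ and $d_j(N+1)\ge\delta N/2$.

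Just after reset $N+jN$, the label $\xi_{N+1+jN}$ lies between $Z$ and $Y$. Therefore $e^{\gamma t}=Y-Z\ge r^j\delta/2$. All later resets satisfy the same bound, which gives $\kappa_{j+1}\ge\kappa$. Finally, $\kappa_0\ge K$. ∎

### B. Transport of the gaps

For $s\le j$ define
$$\Delta_{s,j}=\sigma_s\circ\sigma_{s+1}\circ\dots\circ\sigma_j,$$
and let $\Delta_{s,s-1}$ be the identity. Each step moves to the next leader and then goes back one volley. The maps $\sigma_i$ are nondecreasing and $\sigma_{i+1}\ge\sigma_i$, so
$$\Delta_{s,j}(x)\le\Delta_{s+1,j+1}(x)<\Delta_{s,j+1}(x),\tag{8}$$
$$\big|L_j\cap(x,\Delta_{s,j}(x)]\big|\le j-s+1.\tag{9}$$
By (9), rapid growth of $\Delta_{s,j}(x)-x$ forces the leaders to be scarce.

Fix a volley $s$ and paint the gap $g_s(x)$ with *color* $x$. Follow the colored pieces as they are cut, moved and shrunk by (4), discarding any that move to a site below $2$. Let $\ell_{s,j}(I)$ be the total length in volley $j$ of the pieces with colors in $I$. Put $C_0=r/(r-1)$.

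**Lemma 4.**

*(i) The gap $g_j(B)$ contains only colors in $[B,\Delta_{s,j-1}(B)]$. A cluster firing at $A$ in volley $j$ sweeps only colors that lie beyond its last site and are at most $\Delta_{s,j}(A)$.*

*(ii) Let $u\ge s$. If distinct firings in volleys $u,u+1,\dots$ sweep only colors in $I$, their pulses add up to at most $C_0\ell_{s,u}(I)$.*

*(iii) If site $x$ is absorbed in $b$ of the volleys $s,\dots,j-1$, then $\ell_{s,j}(\{x\})\le r^{-b}g_s(x)$.*

*Proof.* The contents of $g_{j+1}(B)$ come from gaps in $[B,\sigma_j(B)]$, and gaps inside a cluster vanish. This gives (i) by induction. Part (ii) holds because each pulse destroys at least a fraction $1-1/r$ of the length it sweeps.

For (iii), follow a surviving piece of color $x$. Let $B$ be the site whose gap holds it, and let $\mu$ be the number of nonzero gaps in $(B,x]$. Initially $\mu=0$.

All leaders in $[B,x]$ are among the $\mu+1$ sites there with nonzero gaps. If $x$ is absorbed, one of these sites, the first of its cluster, is not a leader. If the piece is swept, the new $\mu$ is the number of leaders in $[B,x]$. If it is not swept, then $B$ is a leader and the new $\mu$ is one less than that number. So in each volley $\mu$ increases by at most
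$$\mathbf 1\{\text{the piece is swept}\}-\mathbf 1\{x\text{ is absorbed}\}.$$
Since $\mu\ge0$, the piece is swept at least $b$ times. ∎

The next inequality handles lost firings. The clusters met along the path defining $\Delta_{s,j}(x)$ all get to fire, with at most one exception. Their pulses then force the next path to reach much farther.

**Lemma 5.** *Let $A\in L_{j+1}$, $A\le x\le y$ and $s\le j$. Suppose the effective coupling is at least $\kappa'$ in volleys up to $j+1$. Suppose also that in volley $j+1$ no firing at a site in $[A,x)$ multiplies the size of the firing cluster by more than $H$. Then*
$$\kappa'\big[\Delta_{s,j}(x)-y-H(x-A)\big]\le C_0\,g_s\big((y,\Delta_{s,j+1}(x)]\big).\tag{10}$$

*Proof.* The interval $[x,\Delta_{s,j}(x))$ is the union of $[x,\sigma_j(x))$ and the intervals
$$[\Delta_{i,j}(x),\Delta_{i-1,j}(x)),\qquad s<i\le j.$$
The interval with index $i$ is a block of volley $i-1$ whose first site belongs to $L_i$. It is therefore a cluster that fires in volley $i$. By Lemma 4(i) and (8), the colors it sweeps are at most
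$$\Delta_{s,i}(\Delta_{i,j}(x))\le\Delta_{s,i}(\Delta_{i+1,j+1}(x))=\Delta_{s,j+1}(x).$$

The remaining interval $[x,\sigma_j(x))$ lies in a block of volley $j$ with leader $B\in[A,x]$. If $B\in L_{j+1}$, this cluster fires in volley $j+1$ and obeys the same bound on colors. Otherwise it is absorbed by a cluster contained in $[A,B)$, so its size is at most $H(x-A)$.

Among the firing clusters just listed, keep those that contain a site $\ge y$. They sweep only colors greater than $y$, and their total size is at least the bracket in (10). Now apply Lemma 4(ii) with $u=s$. ∎

### C. Compression

Through Proposition 9 the argument is deterministic. We assume that $\kappa_j\ge\kappa$ for $j\le n$, and that $J=[A_0,A_1)$ is $n$-regular with $A_0,A_1\in L_n$. Throughout, $I$ denotes a subinterval of $J$. Constants may depend on fixed parameters, but not on $N$, $n$, $J$ or the trajectory, and $n$ is sufficiently large.

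Up to volley $n$, every block meeting $J$ lies in $J$. By (6),
$$\min\{\Delta_{0,j}(x),A_1\}\le x+2M_j\qquad(x\in J,\ j\le n).\tag{11}$$
Let $X_i$ be the set of sites belonging to firing clusters in volley $i$. For $s\le u\le j\le n$ we have
$$\sum_{i=u}^j|X_i\cap I|\le\frac{C_0}{\kappa}\,\ell_{s,u}(I)+6M_j,\tag{12}$$
$$g_j(I)\le\ell_{s,j}(I)+M_j.\tag{13}$$

To prove (12), consider a cluster that meets $I$, fires in volley $i$, and sweeps a color outside $I$. By Lemma 4(i) and (11), its leader is at least $\max I-2M_i$. Such clusters cover at most $3M_i$ sites of $I$. Lemma 4(ii) accounts for all the others.

For (13) we may take $j>s$. Only the last $3M_{j-1}$ gaps of $I$ can contain colors outside $I$. Their initial total is at most $w(6M_{j-1}+n^3)$. By (4), each earlier volley adds at most $4KM_{j-1}$ to this total. It therefore stays below $M_j$.

We improve the compression estimate in three steps. The first gives an arbitrarily large constant factor.

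**Lemma 6.** *For every $\theta>0$ there is an integer $s$, independent of $n$, such that $g_s(I)\le\theta|I|+n^{O(1)}$ for all $I$.*

*Proof.* We have $g_0(I)\le w(2|I|+n^3)$. Let $X$ be the set of sites of $I$ that fire in more than $s/2$ of the first $s$ volleys. Applying (12) with colors assigned in volley $0$ gives
$$|X|\le\frac{4C_0w}{\kappa s}|I|+n^{O(1)}.$$
A site with $g_0(x)\ge w(2+z)$ is by itself a $z$-hole. So for any integer $z_0\ge20$,
$$g_0(X)\le w(2+z_0)|X|+w\sum_{z=z_0}^{n^3}\big(e^{-z/4}|I|+C_1n^2\big).$$
Lemma 4(iii) gives $\ell_{0,s}(I)\le r^{-s/2}g_0(I)+g_0(X)$. Choose $z_0$ large, then $s$ large, and use (13). ∎

Put $j_0=\lceil n^{1/3}\rceil$ and $\eta=\kappa/(36C_0w)$.

**Lemma 7.** *Fix $b>1$. Let $j_0\le j\le n$ and $A\in L_j\cap J$. If $(A,\Delta_{0,j}(A)]$ lies in $J$ and contains no $\lfloor\eta j^2\rfloor$-hole, then its length is at least $b^j$.*

*Proof.* Write $P_i=\Delta_{0,i}(A)-A\ge i+1$ and $U_k=\sum_{i<k}P_i$.

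For $i<k\le j$, the proof of Lemma 5 with $x=A$ tiles $[A,\Delta_{0,i}(A))$ by firing clusters. With colors assigned in volley $0$, they sweep only colors in $(A,\Delta_{0,k}(A)]$. The cluster firing in volley $u$ has leader $\Delta_{u,i}(A)$, which is strictly increasing in $i$ by (8). Different values of $i$ thus give distinct firings, and Lemma 4(ii) yields
$$\kappa U_k\le C_0w(2P_k+\eta j^2).$$

For $k\ge j/3$ we have $U_k\ge j^2/18$. The choice of $\eta$ then gives $P_k\ge\alpha U_k$, where $\alpha=\kappa/(4C_0w)$. Hence $U_{k+1}\ge(1+\alpha)U_k$. Since $j\ge n^{1/3}$, it follows that $P_k$ exceeds every fixed power of $n$ for $k\ge2j/3$.

Now take $\theta=\kappa/(2C_0b^4)$ and the corresponding $s$ from Lemma 6. For $2j/3\le k<j$, inequalities (10) and (11) with $x=y=A$ give
$$\kappa(P_k-2M_s)\le C_0\theta P_{k+1}+n^{O(1)}.$$
Thus $P_{k+1}\ge b^4P_k$ for at least $j/4$ consecutive values of $k$. ∎

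We can now show that the population is compressed at nearly the full rate $r$.

**Lemma 8.** *Fix $\lambda\in(1/r,1)$. For $j_0\le j\le n$ and all $I$,*
$$g_j(I)\le2\lambda^{j-j_0}|I|+2M_j.\tag{14}$$

*Proof.* Select every $(j+2)$nd element $A$ of $L_j\cap I$. By (9), the intervals $(A,\Delta_{0,j}(A)]$ are disjoint, and all but the last lie in $I$. By Lemma 7, each of those has length at least $r^{3j}$ or contains a $\lfloor\eta j^2\rfloor$-hole. Regularity gives
$$|L_j\cap I|\le(j+2)\big(2r^{-3j}|I|+C_1n^2+1\big).$$

Choose $0<\theta\le1$ with $C_0\theta/\kappa\le\lambda-1/r$, and take $s$ from Lemma 6. The set $X_j\cap I$ is a union of at most $|L_j\cap I|+1$ intervals. Applying Lemma 6 to each, and using $j\ge j_0$, we get
$$g_s(X_j\cap I)\le\theta|X_j\cap I|+r^{-j}|I|+M_j.$$

Define
$$V_j=r^{-(j-j_0)}g_s(I)+\sum_{i=j_0}^{j-1}r^{-(j-1-i)}g_s(X_i\cap I).$$
A site is absorbed in every volley after the last one in which it fired. Lemma 4(iii) therefore gives $\ell_{s,j}(I)\le V_j$. By (12) with $u=j$,
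$$V_{j+1}=V_j/r+g_s(X_j\cap I)\le\lambda V_j+r^{-j}|I|+7M_j.$$
We have $V_{j_0}\le|I|+M_{j_0}$, $M_{j+1}\ge8M_j$, and $\sum_{i\ge j_0}r^{-i}\lambda^{-(i+1-j_0)}\le1$. Iterating gives $V_j\le2\lambda^{j-j_0}|I|+M_j$, and (13) finishes the proof. ∎

### D. Total cluster density

Fix $0<\varepsilon\le10^{-3}$ and $\lambda=r^{-(1-\varepsilon)}$. Put
$$j_1=\lceil\varepsilon n\rceil,\quad n_1=\lfloor(1-7\varepsilon)n\rfloor,\quad z=\lfloor\eta j_1^2\rfloor,\quad R=\lceil r^{2n}\rceil.$$
By Lemma 1, we may use $H=r^{3n/2}$ in Lemma 5.

**Proposition 9.** *For every $A\in L_n\cap J$ there is a site $x$ with $A\le x\le A+r^{O(n)}$ such that*
$$\Delta_{n_1,n}(x)\ge\min\big\{A_1,\ x+r^{(1-10\varepsilon)n^2/2}\big\}.\tag{15}$$
*If $(A,A+R]\cap J$ contains no $z$-hole, one can take $x=A$.*

*Proof.* We first step past any holes near $A$. Choose a constant integer $D>1+C_1n^2/z$. Since $e^{-z/4}R^{D+1}<1$, regularity shows that for some $1\le k\le D$ the interval $(A+R^k,A+R^{k+1}]\cap J$ contains no $z$-hole. Put $x=A+R^k$ and $\bar x=A+R^{k+1}$. For the last assertion of the proposition, put $x=A$ and $\bar x=A+R$ instead. In both cases
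$$\bar x-x\ge\max\{R,\ 4H(x-A)\}.$$

We may assume $\Delta_{n_1,n}(x)<A_1$. By (8),
$$\Delta_{u,j}(x)<A_1\quad\text{whenever }u\le j\le n\text{ and }j-u\le7\varepsilon n.\tag{16}$$
Define
$$Q_j=\min\{\Delta_{0,j}(x),A_1\}-x,\qquad q_j=\sqrt{2\log_rQ_j}.$$

Suppose $\Delta_{0,j_1+1}(x)\le\bar x$. Then Lemma 7 applies in volley $j_1$ to the leader $\sigma_{j_1+1}(x)$. With $b=r^{3(D+1)/\varepsilon}$, it gives an interval longer than $R^{D+1}$ inside $(x,\bar x]$, which is impossible. Hence $Q_j\ge\bar x-x$ and $q_j\ge2\sqrt n$ for all $j>j_1$.

We now prove by induction that $q_j\ge(1-3\varepsilon)(j-j_1)$ for $j_1<j\le n$. The first case is clear. Given the bound for some $j<n$, let $u$ be the largest integer with $M_u\le Q_j/n$. By (11) we have $u<j$, and by (6) we have $u\ge q_j-O(\log n)$. So $u\ge j_0$ and $j+1-u\le7\varepsilon n$.

By (16), the interval $(x,\Delta_{u,j+1}(x)]$ lies in $J$, and its length is at most $Q_{j+1}$. By (11), $\Delta_{u,j}(x)-x\ge Q_j-2M_u$. Lemma 5 with $s=u$ and $y=x$, followed by (14), gives
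$$\kappa\big(\tfrac34Q_j-2M_u\big)\le C_0\big(2\lambda^{u-j_0}Q_{j+1}+2M_u\big).$$
Since $M_u\le Q_j/n$ and $j_0=o(q_j)$, this implies $Q_{j+1}\ge r^{(1-2\varepsilon)q_j}Q_j$. Therefore
$$q_{j+1}^2\ge q_j^2+2(1-2\varepsilon)q_j\ge(q_j+1-3\varepsilon)^2,$$
which completes the induction.

Thus $q_n\ge(1-4\varepsilon)n$. Finally, $\Delta_{n_1,n}(x)-x\ge Q_n-2M_{n_1}$, which gives (15). ∎

*Proof of Theorem (a).* It suffices to obtain errors $O(\varepsilon)$ in the exponents. Clusters only grow and never exceed size $N$, so we may assume $t\le(1-2\varepsilon)T_N$.

Put $n=\lfloor t/T\rfloor-1$. Then $\tfrac12n^2\log r\sim\gamma t^2/2T$. By time $t$, sites $1,\dots,N$ of volley $n$ have occurred. By Lemma 3, each oscillator has been reset at most $n+O(1)$ times, and every cluster is an interval of $[1,N]$.

Cut $[1,N]$ into intervals with lengths between $r^{n^2/2}$ and $r^{n^2}$. By Lemma 2 and Markov's inequality, w.h.p. the irregular ones contain at most $Nr^{-n^2/2}$ sites.

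In a regular interval, let $A_0$ and $A_1$ be the first and last elements of $L_n$, if there are at least two. By (9), each interval $[A,\Delta_{n_1,n}(x)]$ from Proposition 9 contains at most $r^{O(n)}$ leaders. Unless it reaches $A_1$, its length is at least $r^{(1-10\varepsilon)n^2/2}$. Covering the leaders successively by such intervals gives
$$c(t)\le r^{-(1-11\varepsilon)n^2/2}.$$
Clusters smaller than $r^{(1-12\varepsilon)n^2/2}$ consequently hold only $o(N)$ oscillators.

For the opposite bounds, fix a site $x$. The sparseness estimate in the Appendix shows the following with probability $1-o(1)$, uniformly in $x$: for every $k\ge n$, the sites of $[1,N]$ within distance $r^{k^2}$ of $x$ form a $k^3$-sparse set.

Let $m$ be the size of the cluster of $x$, and let $k\ge n$ be minimal with $m\le r^{k^2}$. Lemma 1 gives $\log_rm\le n^2/2+O(n\log k)$. If $k>n$, this contradicts $\log_rm>(k-1)^2$. Thus
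$$\log_rm\le n^2/2+O(n\log n).$$
By Markov's inequality, w.h.p. all but $o(N)$ oscillators satisfy this size bound. It also implies $c(t)\ge r^{-n^2/2-O(n\log n)}$. ∎

### E. Final stages

Near time $T_N$, macroscopic clusters may fire and close the gap at site $N+1$. Lemma 3 then no longer applies, but few further volleys are needed.

*Proof of Theorem (b).* Take $n=\lfloor(1-\varepsilon)n_*\rfloor$ and $J=[1,N+1)$. Put
$$s_1=n_1,\qquad s_2=\lfloor(1-7\varepsilon)s_1\rfloor-1,\qquad \nu=\lceil60\varepsilon n\rceil,\qquad n'=n+2\nu+1.$$
Then $n'\le6n/5$. W.h.p. (7) holds, and $J$ is both $n$-regular and $s_1$-regular. By the hole estimate in the Appendix, w.h.p. the choice $x=A=1$ is allowed in Proposition 9 with $s_1$ in place of $n$. Since $\sigma_i(x+N)=N+\sigma_{i+1}(x)$, this gives
$$\Delta_{s_2,s_1-1}(N+1)\ge N+r^{(1-10\varepsilon)s_1^2/2}.\tag{17}$$

Reset times are nondecreasing, so the effective coupling is at least $\kappa r^{-n/5}$ up to volley $n'$. Lemma 1 still permits $H=r^{3n/2}$ at sites up to $2N$. Also $g_s(x+N)=rg_{s+1}(x)$ for $x\ge2$. For $s\in\{s_1,s_2\}$, Lemma 8 therefore gives
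$$g_s(I)\le r^{-n/2}|I|+2rM_{s+1}\qquad\text{if }I\subset[2,N]\text{ or }I\subset[N+2,2N].\tag{18}$$

Let $A$ be the smallest element of $L_{n'}\cap[1,N]$. It exists because blocks have at most $N$ sites. Choose $x$ for this $A$ by Proposition 9.

For $y\ge x$, write $W_j=\Delta_{s,j}(x)-y$. Suppose that $n\le j<n'$, that $W_j\ge r^n\big(M_{s+1}+H(x-A)\big)$, and that $(y,\Delta_{s,j+1}(x)]$ is an interval of one of the two kinds in (18). Then Lemma 5 gives
$$W_{j+1}\ge r^{n/4}W_j.\tag{19}$$
We use this twice. Both times the starting value of $W$ meets the size condition, because $(1-7\varepsilon)^2<1-13\varepsilon$. It also exceeds $Nr^{-14\varepsilon n^2}$, so $\nu$ applications of (19) would make it larger than $N$.

First take $s=s_1$ and $y=x$. By (15), either $\Delta_{s_1,n}(x)>N$ already, or $W_n\ge r^{(1-10\varepsilon)n^2/2}$ and (19) applies. In both cases $\Delta_{s_1,n+\nu}(x)\ge N+1$.

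Next take $s=s_2$ and $y=\max\{x,N+1\}$. By (17),
$$W_{n+\nu}\ge r^{(1-10\varepsilon)s_1^2/2}-r^{O(n)}.$$
Hence (19) forces $\Delta_{s_2,n'-1}(x)>2N$.

By (9), the interval $(x,2N]$ now contains at most $n'-s_2\le140\varepsilon n$ elements of $L_{n'-1}$. Since $A$ is minimal and $x<A+N$, translation by $N$ maps $L_{n'}\cap[1,N]$ into this set. So at most $140\varepsilon n+1$ clusters remain at time $(n'+1)T\le(1+121\varepsilon)T_N$. As $\varepsilon$ is arbitrary, (b) follows. ∎

*Proof of Theorem (c).* Suppose $k\ge2$ clusters persist for a time $2T$ with no absorption. The smallest fires twice, and each of the others fires in between. These pulses raise its voltage by at least $K(1-1/k)$, which must be less than $1$. For $K>1$ this means $k<K/(K-1)$.

While $k\ge K/(K-1)$, the number of clusters therefore drops in every time interval of length $2T$. By (b), an additional time $O(\varepsilon T_N)$ brings it below $K/(K-1)$, and $\varepsilon$ is arbitrary. For $K\ge2$ this leaves one cluster. The lower bound on the synchronization time follows from (a). ∎

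## IV. Role of the assumptions

### A. The initial gap

The theorem holds for the uniform law on $[0,1-\delta]$ for every fixed $\delta\in(0,1)$. It does not cover the uniform law on $[0,1]$ used in [7,9], because Lemma 3 needs $\delta>0$. Without a gap the effective coupling may decay, and we do not claim that the limits $\delta\to0$ and $t\to\infty$ commute.

The theorem does show that exponential decay fails for initial laws arbitrarily close to the uniform one. For these laws, Lemma 8 identifies the assumption of the rate equations that breaks down: the population becomes exponentially concentrated instead of remaining spread over the voltage range.

The lower bound on the duration needs no gap. For any bounded density, the population is w.h.p. $O(\log N)$-sparse. By Lemma 1, no macroscopic cluster can then form before some oscillator has completed $(1-o(1))n_*$ cycles.

### B. Linear charging curves

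The leak is essential. If $\gamma=0$, then $Y=Z+1$, and a reset raises a label by between $1$ and $1+Km/N$, where $m$ is the size of the firing cluster.

Let $\beta_k$ be the size of the largest block whose leader is among the first $kN$ resets, with $\beta_0=1$. The initial labels of its members lie, modulo $1$, in an arc of length at most $2K(\beta_0+\dots+\beta_{k-1})/N$. For a bounded density, w.h.p. every arc of length $u/N$ contains $O(u+\log N)$ initial labels. Hence $\beta_k\le C^k\log N$ for some constant $C$.

Linear oscillators thus need at least a constant times $\log N$ cycles to form a macroscopic cluster. An arbitrarily small fixed leak changes the growth law.

## V. Conclusion

For leaky oscillators without chain reactions, started from a density bounded above and below on a proper subinterval, the cluster density decays as $\exp[-(1+o(1))\gamma t^2/2T]$. At time $\tau T_N$ with $0<\tau<1$, there are $N^{1-\tau^2+o(1)}$ clusters, and a typical oscillator belongs to one of size $N^{\tau^2+o(1)}$. The aggregation ends at $\tau=1$, and for $K\ge2$ it ends in complete synchrony.

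Several questions remain. For $K<2$, including the case $K=1$ emphasized in [9], we have not bounded the time needed for the last few clusters to merge. Initial densities with full support also remain open. Finally, the compression factor $r$ is the ratio of the charging speeds at reset and at threshold. This suggests that the same law may hold for other concave charging curves, although the exact recursion (4) is special to Peskin's.

## Appendix

We prove Lemma 2 using the exponentials $e_x$.

*Sparseness.* An interval of sites is $n^3$-sparse if every run of $n^3$ consecutive gaps between its members has total greater than $1$. For one run, the failure probability is at most
$$\Pr(e_1+\dots+e_{n^3}\le w)\le e^w2^{-n^3}.$$
A union bound shows that $J$ fails to be $n^3$-sparse with probability at most $|J|e^w2^{-n^3}$.

*Holes.* On a $z$-hole of length $p$, the exponentials sum to at least $2p+z$. Since $\mathbb E\,e^{e_x/2}=2$, this has probability at most $(2/e)^pe^{-z/2}$. Summing over $p\ge1$, a $z$-hole starts at a given site with probability at most $3e^{-z/2}$.

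Disjoint intervals involve independent exponentials. So the probability that $I$ contains $k$ disjoint $z$-holes is at most
$$\binom{|I|}{k}\big(3e^{-z/2}\big)^k\le\Big(\frac{3e|I|e^{-z/2}}{k}\Big)^k.$$
Let $z\ge20$, and let $k$ be the least integer exceeding $e^{-z/4}|I|+C_1n^2/z$. The right side is then at most $e^{-kz/8}\le r^{-4n^2}$.

There are at most $r^{2n^2}$ intervals $I\subset J$. It is enough to consider $z\le n^3$, since the condition at $z=n^3$ excludes all holes with larger $z$. The total failure probability is therefore at most
$$n^3r^{-2n^2}+r^{n^2}e^w2^{-n^3}\le r^{-n^2}$$
for large $n$. ∎
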